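# A Dichotomy of Transition Graphs for the Edit-Distance Based SoftRegular Constraint: Near-Linear Propagation or Monotone Min-Plus Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract** The edit-distance based SoftRegular constraint charges a sequence of n variables for its distance to the n-letter words of a regular language. He et al. showed that ignoring the length requirement leads to wrong optima, and gave a correct propagator that takes quadratic time. We classify all transition graphs by what this requirement costs. A simple condition on the strongly connected components divides the graphs into easy and hard ones. For every fixed automaton with an easy graph, we compute the exact cost and achieve domain consistency in deterministic O(n log³ n) time. This covers every automaton in which no path meets more than three cyclic components, in particular every strongly connected automaton. For these, the hidden constant is polynomial in the size of the automaton. For every hard graph, achieving domain consistency for the deterministic automaton that gives each arc its own letter is equivalent, up to a logarithmic factor, to bounded monotone min-plus convolution.

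## 1 Introduction

When the rules of a scheduling problem cannot all be met, a constraint model can put a price on breaking them. Rules on sequences are commonly given by an automaton M, through the Regular constraint (Pesant 2004). Its edit-distance based soft version SoftRegular(X, M, z) (van Hoeve et al. 2006) holds if the values of X = ⟨x₁, …, xₙ⟩ can be turned, by at most z substitutions, insertions, and deletions, into a word of length n accepted by M.

The length matters, since a repaired roster must cover the same number of days. Without it, the distance to a fixed regular language can be computed in linear time (Wagner 1974). He et al. (2013) found that the flow network of van Hoeve et al. computes this smaller quantity. For example, the word evevd is at distance 1 from the language of their shift automaton, but at distance 3 from its five-letter words. They gave a correct propagator taking O(n²|δ|) time for |δ| transitions. Using an idea of Ukkonen (1985), they also obtained O((u+1)n|δ|) time when the cost is u, which is still quadratic in the worst case. We know of no better published bound.

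This leaves the question whether a correct propagator can be about as fast as the incorrect one. We answer it for every transition graph, up to the complexity of one well-studied problem. Consider the cyclic strongly connected components of the graph. Call one *flexible* if all its states have loops and every walk p→r→s→t in it has a shortcut p→s or r→t. Call it *rigid* otherwise. Group the components along a path into *phases*: a component with several states is one phase, and so is a maximal run of one-state components. The graph is *hard* if some path from the start state to an accepting state has at least four phases and meets a rigid component. Otherwise it is *easy*. We prove the following.

- Every fixed automaton with an easy graph, deterministic or not, has an exact O(n log³ n) propagator (Theorem 1). The shift automaton of He et al. is strongly connected, hence easy.
- Every hard graph carries a deterministic automaton whose propagation is equivalent, up to a logarithmic factor, to bounded monotone min-plus convolution (Theorem 2).

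Bounded monotone min-plus convolution is the problem behind binary jumbled indexing (Chan and Lewenstein 2015). The best bounds we know for it are Õ(n^{3/2}) expected time (Chi et al. 2022) and n^{3/2+o(1)} deterministic time (Jin et al. 2026). By a reduction of Hajiaghayi et al. (2026), a near-linear algorithm would solve min-plus convolution of *arbitrary* sequences with entries in {0, …, n} in Õ(n^{3/2}) time. That problem has only recently been brought slightly below quadratic time (Alman and Vassilevska Williams 2026). Theorem 2 is an equivalence and uses no hardness hypothesis.

Our propagator rests on the fact that, within one phase, the cost is within a constant of a convex function of the length of the repaired word. The proof exchanges the tails of two optimal solutions, in the spirit of the path swapping of Aggarwal et al. (1994). To exploit near-convexity we build on Bringmann and Cassis (2023).

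The paper proceeds as follows:

- Section 2 fixes the terminology and states the convolution routines.
- Section 3 represents the constraint by cost profiles and establishes their shape.
- Section 4 describes, proves, and analyses the propagator.
- Section 5 proves the equivalence for hard graphs.
- Section 6 discusses limitations, and Appendix A proves the convolution routines.

## 2 Background

### 2.1 Cost and Propagation

Let M = ⟨Q, Σ, δ, q₀, F⟩ be a possibly nondeterministic automaton without ε-transitions, of size |M|. We assume that its language is infinite and that every state lies on a walk from q₀ to F, so a failure state is not counted. Let Dᵢ ⊆ Σ be the non-empty domain of xᵢ, and write ed for edit distance. The *cost* is

u = min { ed(x, y) : x ∈ D₁×…×Dₙ, y accepted by M, |y| = n }.

Let Sᵢ be the set of values of xᵢ in the minimising pairs.

Changing one letter changes a distance by at most 1. Hence u and the Sᵢ suffice for domain consistency on X and bounds consistency on z (He et al. 2013). The propagator raises min dom(z) to at least u, and fails if u > max dom(z). It replaces each Dᵢ by Sᵢ if u = max dom(z), and otherwise leaves the Dᵢ unchanged. Running times refer to a word RAM with words of logarithmic size.

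### 2.2 Transition Graphs

The *transition graph* of M has an arc p→q whenever some letter leads from p to q, and it retains q₀ and F. A *component* is a strongly connected component that contains an arc. It is *large* if it has at least two states. A *chain* is a non-empty sequence of distinct components, each reachable from the previous one.

**Definition 1** A component is *flexible* if each of its states has a loop and, for each walk p→r→s→t inside it, p→s or r→t is an arc. Otherwise it is *rigid*. The *phases* of a chain are its large components and its maximal runs of consecutive one-state components. A graph is *hard* if some chain has at least four phases and contains a rigid component. Otherwise it is *easy*.

One-state components are flexible. Every graph with at most five states is easy. A loop, a 2-cycle, a loop, and a 2-cycle, joined in this order, form a hard graph with six states.

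### 2.3 Min-Plus Convolution

For arrays f and g, let (f⊕g)(k) = min { f(i)+g(j) : i+j = k }. A pair (i, j) attaining a finite minimum is *tight*. A *convolution step* has two parts. First it computes f⊕g. Later, given a set Z, it lists the indices of f and of g that occur in a tight pair with i+j ∈ Z.

*Monotone convolution* is the problem of computing a⊕b for non-decreasing a, b : {0, …, n} → {0, …, n}. Time bounds T(n) for this problem, and P(n) for propagation, refer to deterministic or Las Vegas algorithms. We assume that T(n)/n is non-decreasing and T(2n) = O(T(n)), and likewise for P.

**Lemma 1** *Let f and g have length at most L, with entries that are ∞ or integers of O(1) words. Let Δ ≥ 1 be a given integer. A convolution step takes*

1. *O(LΔ log(LΔ)) time if the finite entries of each array lie in a range of width Δ;*
2. *O(LΔ log²(LΔ)) time if g is finite and ψ ≤ g ≤ ψ+Δ for some convex ψ;*
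3. *O(T(L)) time if both arrays are finite and consecutive entries differ by O(1).*

Part 1 is the polynomial encoding of Alon et al. (1997), and part 3 rests on a standard transformation (Chan and Lewenstein 2015). Part 2 is a variant of the theorem of Bringmann and Cassis (2023), who require both arrays to be near-convex. The cases of convex g and of bounded g are due to Aggarwal et al. (1987) and Hajiaghayi et al. (2026), respectively. Appendix A proves the lemma in the form we need.

## 3 A Profile Representation of the SoftRegular Constraint

### 3.1 Restricting to One Chain

If n is bounded by a polynomial in |M|, the quadratic dynamic programme takes |M|^{O(1)} time, also for nondeterministic automata. So assume n ≥ |Q|. Then the components met by an accepting walk of length n form a chain.

For a chain C₁, …, C_k, build an automaton on the state sets T₀, C₁, T₁, …, C_k, T_k. Each T_j is a copy of the set of states lying in no component. Keep the transitions inside each set, from each set to the next, and from C_j to C_{j+1}. Start at the copy of q₀ in T₀ ∪ C₁, and accept at the copies of F in C_k ∪ T_k. Remove all states that are not on an accepting walk.

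The accepting walks of this automaton are those of M that meet exactly C₁, …, C_k. We can therefore treat each chain separately, take the least cost, and unite the sets Sᵢ of the chains attaining it. We now work in one such automaton, with N = O(|Q|²) states.

Choose ρ such that every state of a component lies on a closed walk of length ρ. A rigid component has a closed walk of length at most |Q|² through all its states, and we take the product of these lengths. Thus ρ = 1 if all components are flexible, and ρ ≤ |Q|⁶ if there are at most three phases. Put K = Nρ.

**Shortening rule.** A walk of length at least K can be replaced by one with the same ends and exactly ρ fewer arcs. Indeed, two of its states after 0, ρ, …, Nρ steps coincide. Remove the closed walk between them, of length jρ, and put back one of length (j−1)ρ.

### 3.2 Profiles

For an interval I of positions, let D_I be the product of its domains. For states p and q, the *profile* f_I^{pq}(m) is the minimum of ed(x, y) + jρ over all x ∈ D_I, all labels y of walks from p to q, and all j ≥ 0 with |y| + jρ = m.

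We call jρ the *padding*. If the walk meets a component, the padding can be realised by inserting closed walks, so we may take j = 0. Hence u = min_{q∈F} f_{[1,n]}^{q₀q}(n). If I is the concatenation of I₁ and I₂, then splitting an alignment gives

f_I^{pq} = min_r f_{I₁}^{pr} ⊕ f_{I₂}^{rq}.  (1)

Put W(I) = 3K|I|.

**Lemma 2** *Every profile f = f_I^{pq} satisfies:*

1. *f(m+ρ) ≤ f(m) + ρ;*
2. *f(m−ρ) ≤ f(m) + K if m ≥ K;*
3. *f(m) = f(m−ρ) + ρ if I is non-empty and m > W(I).*

*Proof:* For part 1, add padding. For parts 2 and 3, remove ρ units of padding if there are any. Otherwise |y| = m. For part 2, shorten the first K arcs of the walk. For part 3, more than 2K|I| letters of y are inserted, in at most 2|I| runs. Some run has length at least K, and shortening it saves ρ. The reverse inequality is part 1. ∎

### 3.3 Profiles Within One Phase

All walks from p to q meet the same components. Let span(p, q) be the number of phases they meet; we ignore pairs joined by no walk. If r lies on such a walk, then

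span(p, r) + span(r, q) ≤ span(p, q) + 1.  (2)

**Definition 2** For Δ ≥ ρ, a function f : ℕ → ℕ ∪ {∞} is *Δ-tame* if there is a convex 1-Lipschitz function φ on [0, ∞) such that, whenever f(m) is finite:

- |f(m) − φ(m)| ≤ Δ;
- f(m+ρ) is finite;
- f(m−ρ) is finite if m ≥ Δ.

**Lemma 3** *If span(p, q) ≤ 1, then f = f_I^{pq} is O(K²)-tame, for every I and all domains.*

*Proof:* Lemma 2 gives the finiteness conditions. Let s = |I|. We find φ in three cases.

*Case 1: no component is met.* Walks from p to q have fewer than N arcs, so φ(m) = s + m works.

*Case 2: only one-state components are met.* Let μ be the largest length of a common subsequence of some x ∈ D_I and the label of some walk from p to q. Put

φ(m) = max(s−m, s−μ, m−μ).

Clearly f ≥ φ.

Take x and a walk attaining μ. The walk has e < N non-loop arcs. Give up their matches and treat them as insertions. Split I into consecutive segments, one per looped state of the walk, respecting the remaining matches. Substitute a loop at every unmatched position. This gives length s+e with at most s−μ+N substitutions.

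To reach a larger length, insert loops. To reach a smaller length m ≥ e, delete positions, the substituted ones first. Either way f(m) ≤ φ(m) + 2N. For m < e, a finite f(m) is at most max(s, m) ≤ φ(m) + N.

*Case 3: one large component C is met.* Let g(m) be the least ed(x, y) with x ∈ D_I and y the label of a walk of length m inside C, with arbitrary ends. Extending or truncating y shows that g is finite and 1-Lipschitz. Also g(m) − m is non-increasing and at least −s, so it is eventually constant.

Let φ be the lower convex envelope of g. It is 1-Lipschitz, since it lies between g(0) − m and g(0) + m. For each m there are a line ℓ ≤ g with ℓ(m) = φ(m), and integers m₁ ≤ m ≤ m₂ at which ℓ and g agree.

Take optimal alignments (x, y) for m₁ and (x′, y′) for m₂, and traverse them together. In one step, either perform an insertion in one alignment, or consume the next position of I in both. Let a and b count the letters of y and y′ produced so far. Then b−a moves from 0 to m₂−m₁ in steps of at most 1. When it equals m−m₁, exchange the remaining parts of the two alignments.

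We obtain two alignments whose assignments lie in D_I. Their words have lengths m and m′ = m₁+m₂−m, and their total cost is ℓ(m₁) + ℓ(m₂) = ℓ(m) + ℓ(m′). Each word labels two consecutive pieces of walks in C. Join the pieces by fewer than N arcs and remove equally many arcs from the end. This shows

g(m) + g(m′) ≤ ℓ(m) + ℓ(m′) + 4N.

Since g(m′) ≥ ℓ(m′), we get φ ≤ g ≤ φ + 4N.

It remains to compare g(m) with a finite f(m). A walk from p to q has fewer than N arcs outside C, and removing them gives g(m) ≤ f(m) + 2N. If m < K, both values are within K of s, so let m ≥ K.

Take any walk of length m from p to q. Say it enters C at p′ and leaves C at q′. Replace its part inside C by an optimal walk for g(m), connected to p′ and q′ by shortest paths. The new length is m+e with 0 ≤ e < 3N.

The lengths modulo ρ of the closed walks at q′ form a group. Closing the old and the new part inside C by the same return path shows that this group contains e. By the shortening rule, some closed walk at q′ has length below K and congruent to −e. Inserting it gives f(m+e′) ≤ g(m) + e′ for a multiple e′ < 4K of ρ. Repeated use of Lemma 2(2) yields f(m) ≤ g(m) + O(K²). ∎

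**Lemma 4** *If f and g are Δ-tame, then f⊕g is 4Δ-tame.*

*Proof:* The finiteness conditions hold because one part of any sum m ≥ 2Δ is at least Δ. Let φ and ψ be the convex functions for f and g. The function η(m) = min_{0≤ξ≤m} (φ(ξ) + ψ(m−ξ)) is convex and 1-Lipschitz, and f⊕g ≥ η − 2Δ.

Suppose f(i) + g(m−i) is finite, and let ξ attain η(m). If i ≥ ξ+Δ, then we can decrease i by ρ and keep the sum finite. If i ≤ ξ−Δ, then m−i ≥ Δ and we can likewise increase i by ρ. Eventually |i−ξ| < Δ, and the sum is at most η(m) + 4Δ. ∎

### 3.4 Flexible Chains

Let u₀ = min_{q∈F, m} f_{[1,n]}^{q₀q}(m) be the underestimate obtained by ignoring the length.

**Lemma 5** *If all components of the chain are flexible and n ≥ N, then u ≤ u₀ + 7N².*

*Proof:* Here ρ = 1 and K = N. A shortest path in a flexible component has at most two arcs. Because of the loops, any two of its states are joined by a walk of every length at least 2.

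Take an alignment of cost u₀. At an extra cost of at most 2N, we make every arc outside the components an insertion and move every deletion to a state of a component. Replace each deletion by the substitution of a loop.

Now consider a maximal run of unmatched arcs inside a component that contains an insertion. If the run has j ≥ 2 substitutions, replace it by j substituted arcs. Otherwise, suppose that it has a matched neighbour inside the component on each side. There are three cases:

- If it has one substitution, replace it and one neighbour by two substituted arcs.
- If it consists of at least two insertions, replace it and both neighbours by two substituted arcs.
- If it is a single insertion, replace it and one neighbour by the shortcut of Definition 1.

Each replacement removes insertions without raising the cost. When none applies, only the first and last run in each component can contain insertions, and these runs can be cut to length at most 2.

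We are left with no deletions, at most 5N insertions, and cost at most u₀ + 2N. Applying Lemma 2(2) once per insertion restores the length n. ∎

## 4 A Near-Linear Propagator for Easy Graphs

### 4.1 Description of the Propagator

#### 4.1.1 Computing the Cost Measure

Build a balanced binary tree of intervals over the positions. At a node I we store profiles on [0, W(I)], and extend them by Lemma 2(3) when the parent needs more entries. At a leaf i we store all profiles. Each is the minimum over a ∈ Dᵢ of a precomputed table for the letter a; we call the entries of these tables the *inputs* of (i, a).

The *plain scheme* evaluates (1) at every inner node for all pairs of states, and reads u at the root.

For a chain with at most three phases we use the *two-sided scheme*, which never fully convolves two profiles of span 2. Run it for each q_f ∈ F and take the minimum. Call (p, q) *admissible* if span(q₀, p) ≤ 1 and span(q, q_f) ≤ 1. Let I⁻ and I⁺ be the positions before and after I. For an admissible pair, the *outer profile* is

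G_I^{pq} = f_{I⁻}^{q₀p} ⊕ f_{I⁺}^{qq_f},

stored on the non-negative part of [n−W(I), n]. The scheme has three steps, in which I₁ and I₂ denote the children of I.

1. Going up the tree, evaluate (1) for the pairs of span at most 2.
2. Going down, compute for admissible pairs

   G_{I₁}^{pr} = min_q G_I^{pq} ⊕ f_{I₂}^{rq} and G_{I₂}^{rq} = min_p G_I^{pq} ⊕ f_{I₁}^{pr}.  (3)

   At the root, G does not depend on the domains. Its value at m is m or ∞, with a pattern of period ρ for m ≥ 2K.
3. Return the least of the following values, for admissible (p, q):
   - (G_I^{pq} ⊕ f_I^{pq})(n), for leaves I;
   - (G_I^{pq} ⊕ f_{I₁}^{pr} ⊕ f_{I₂}^{rq})(n), for inner nodes I and states r with span(p, r) ≤ 2 and span(r, q) ≤ 2.

#### 4.1.2 Removing Inconsistent Values

If the result is finite, mark it and revisit the computation backwards. For each marked entry, mark the operands of every term that attains it. For a convolution, this is the second part of the convolution step. Report a ∈ Sᵢ if some input of (i, a) is marked.

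### 4.2 Correctness of the Propagator

**Lemma 6** *Both schemes compute u, and the marking computes all sets Sᵢ.*

*Proof:* The plain scheme computes u by (1) and Lemma 2(3).

For untruncated arrays, (3) follows from (1), and it involves only admissible pairs and profiles of span at most 1. Suppose that a term gives an interval J a length above W(J). Moving ρ units of length from J to the outer profile saves ρ by Lemma 2(3), and costs at most ρ by Lemma 2(1). Since W is additive, the stored ranges therefore suffice, both in (3) and in step 3.

Every finite term of step 3 is the cost of some solution. Conversely, take an optimal alignment and fix its states at the borders between positions. Start at the root, whose pair is admissible, and descend into a child of span 3 for as long as there is one. By (2), a pair of span 3 is admissible. We stop at a leaf, or at a node whose children both have span at most 2. There step 3 has a term of value at most u.

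For the marking, expand either scheme into a minimum of sums. Each sum consists of a constant and exactly one input for each position. An input is marked if and only if it occurs in a sum of value u. Restricting Dᵢ to {a} retains exactly the sums that use an input of (i, a), and the scheme is also correct for these restricted domains. Hence such a sum has value u if and only if a ∈ Sᵢ. ∎

### 4.3 Complexity of the Propagator

**Theorem 1** *Let M have an easy transition graph with χ chains. The exact cost, domain consistency on X, and bounds consistency on z can be obtained deterministically in χ·|M|^{O(1)}·n log³ n time. In particular, the time is |M|^{O(1)}·n log³ n if no chain has more than three components.*

*Proof:* Each chain has at most three phases or consists of flexible components. In both cases K = |M|^{O(1)}, and we may assume n ≥ K.

*At most three phases.* Use the two-sided scheme. By (2) and Lemma 3, every convolution in steps 1 and 2 has a Δ-tame operand, for some Δ = O(K²). In step 3, the outer profile is tame by Lemmas 3 and 4. We convolve it with f_{I₁}^{pr}, and obtain the one required entry of the last convolution by a scan.

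To convolve with a tame array, handle its indices below Δ by enumeration, and split the rest of the work by residue classes modulo ρ. On each class the tame array is either infinite throughout, or finite and within Δ of a convex function. So Lemma 1(2) applies. A node I takes |M|^{O(1)}·|I| log² n time, and the tree has O(log n) levels.

*Flexible components.* Use the plain scheme. First compute all d_t(p) = min_m f_{[1,t]}^{q₀p}(m) by one left-to-right pass over the leaves. For I = [t+1, t′], every entry of f_I^{pq} has a non-negative *slack*

d_t(p) + f_I^{pq}(m) − d_{t′}(q).

An entry used in an optimal sum has slack at most u − u₀. Indeed, replacing everything up to position t′ by a prefix of cost d_{t′}(q) saves at least the slack, and cannot bring the cost below u₀.

By Lemma 5, we may thus replace every entry of slack above 7N² by ∞, including extended entries. All optimal sums survive, so the result and the marks are unchanged. Every convolution step now falls under Lemma 1(1).

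Finally, if no chain has more than three components, then the graph is easy and χ = O(|Q|³). ∎

With singleton domains, the same bound holds for evaluating the violation measure that He et al. (2013) propose for constraint-based local search.

## 5 Hard Graphs

For a transition graph Γ, let M_Γ be the deterministic automaton that labels each arc by a letter of its own, which we identify with the arc. Its alphabet has one more letter ⊥, which labels no arc. In this section Γ is fixed and hard.

### 5.1 Finding Tight Entries

The *tightness problem* has as input integer sequences a and b on {0, …, n}, and c on {0, …, 2n}. All consecutive differences lie in {0, 1, 2}, and c ≤ a⊕b. The task is to find all k with c(k) = (a⊕b)(k). The following reduction uses standard ideas.

**Lemma 7** *Monotone convolution reduces in O(n log n) time to O(log n) tightness problems of size O(n).*

*Proof:* For 0 ≤ t ≤ 2n put a′(t) = minᵢ max(a(i), t−i), and define b′ likewise. Their differences lie in {0, 1}, and

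(a′⊕b′)(t) = min_{i,j} max(a(i)+b(j), t−i−j).

To attain the right-hand side, split t into two parts that are both at most, or both at least, the thresholds a(i)+i and b(j)+j. By monotonicity, (a⊕b)(k) ≤ v if and only if (a′⊕b′)(k+v) ≤ v, for 0 ≤ k, v ≤ 2n. Binary search therefore recovers a⊕b.

So assume that a and b are non-negative with differences in {0, 1}. The same then holds for a⊕b, ⌊a/2⌋, and ⌊b/2⌋. Recursively compute c = 2(⌊a/2⌋⊕⌊b/2⌋), stopping at zero sequences. We have c ≤ a⊕b ≤ c+2. One tightness call gives min(c+1, a⊕b), whose differences lie in {0, 1, 2}. A second call gives a⊕b. ∎

### 5.2 Defects

We spoil a walk inside a component by three kinds of *defect*:

- a *blank* replaces a non-loop arc by ⊥;
- a *gap* omits a non-loop arc;
- an *extra* puts ⊥ between two consecutive arcs.

The *window* of a defect consists of its ⊥, if any, and two intact arcs on each side. A window is never a walk. A *repair* is one edit that makes it a walk, and the *drift* of a repair is the change in length.

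Fix a chain with at least four phases and a rigid component R. We choose a sign σ and a *forcing defect* in R.

- If some state of R has no loop, take an extra at that state. Its only repair deletes ⊥. Put σ = +1.
- Otherwise R has a walk p→r→s→t without a shortcut, and necessarily r ≠ s. Take the gap that omits r→s. Substituting a neighbouring arc would need a shortcut. Deleting one would need p = s or r = t, and then a loop would be a shortcut. So the only repair is an insertion. Put σ = −1.

The *gain* of a defect is the largest value of σ·drift over its repairs. The forcing defect has gain −1, and we also have:

| Component | Defect | Gain |
|---|---|---|
| large | blank | 0 |
| large | gap if σ = +1, extra if σ = −1 | 1 |
| one-state | extra | 0 if σ = +1, and 1 if σ = −1 |

Each of these gains is attained by a repair that keeps the intact arcs. If a window is turned into a walk by e edits, then e ≥ 1, and the total drift satisfies

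σ·drift ≤ gain + 3(e−1).  (4)

For e = 1 this is the definition. For e ≥ 2 it follows from σ·drift ≤ e and gain ≥ −1.

### 5.3 The Construction

The chain has three different pairs (C, C′) of consecutive components with a large member. We use them to build three *regions* of positions, one for each of a, b, and c.

In each of these components fix a simple cycle, of length at least 2 if the component is large. Let λ be a common multiple of the cycle lengths. For a pair (C, C′), take a walk τ from a state r on the first cycle to a state r′ on the second. By continuing along the second cycle, we make its length a multiple of λ.

A region alternates *zones* of length |τ| with *blocks*, and begins and ends with a zone. It has one zone for each index of its sequence. Two words run along the entire region. The *early track* goes round the cycle of C from r, and the *late track* goes round the cycle of C′ from r′. The domain of a position consists of the letters of the two tracks there and, in a zone, the corresponding letter of τ.

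The tracks have defects only inside blocks, in pairwise disjoint windows. A block with parameter x ∈ {1, 2, 3} contains, from left to right:

1. 64λ *opening guards*, which are defects of the early track;
2. a *payload* of 16λ defects of gain 1 on one track and (16−x)λ defects of gain 0 on the other;
3. 64λ *closing guards*, which are defects of the late track.

All guards of a region have the same gain, and the two tracks keep their payload roles throughout the region. The table shows that this is possible, as C or C′ is large. We pad each block without defects to a length divisible by λ. All defect counts are multiples of λ, so the tracks are at r and r′ at both ends of every zone.

*Switching at a zone* means following the early track up to that zone, then τ, and then the late track. Consider the number and the total gain of the defects that are met. Moving the switch across a block changes this pair by ±(λx, 16λ), since the guards cancel. The sign is + in the same direction throughout the region, and we call this direction *forward*.

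Number the zones forward in the regions of a and b, and backward in the region of c. In the region of a, the block between zones t−1 and t has x = a(t) − a(t−1) + 1. The same rule applies to b and c.

Connect q₀, the three regions, and an accepting state by walks, written as singleton domains. One of these four walks can be routed through R. In it, plant forcing defects with disjoint windows, as many as are needed to make the total gain zero when switching at zones 0, 0, 0. This number is non-negative and O(n), so there are O(n) positions in all.

Switching at zones i, j, k, with d = i+j−k, now meets ν defects of total gain 16λd, where

ν = U + λ(a(i) + b(j) − c(k) + d).  (5)

Here U is independent of i, j, k and can be computed in O(n) time. In the region of c, the *marker* of a zone is the value, at its position in that zone, given by the arc on which τ leaves C.

### 5.4 Correctness of the Construction

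**Lemma 8** *The constructed instance has cost u ≥ U. Some assignment of cost U uses the marker of zone k if and only if c(k) = (a⊕b)(k).*

*Proof:* Suppose i+j = k and a(i)+b(j) = c(k). Switch at i, j, k, and repair each defect by an edit attaining its gain. The total drift is zero and there are U edits. The marker of zone k is used.

Conversely, consider any assignment and any alignment of it, of cost w, with an accepted word of the same length. The edits *in a window* are the substitutions and deletions at its positions and the insertions between them.

Call a window *active* if no letter of the other track is matched in it. Forcing windows are always active. The letters assigned to unmatched positions are irrelevant to the alignment, so an active window contains an edit and satisfies (4).

In each region, let θ be the first position inside a block at which a late letter is matched. No early letter is matched after θ, as the walk cannot return from C′ to C. We choose a zone as follows:

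- if θ does not exist, the rightmost zone;
- if θ precedes the closing guards of its block, the zone to the left of this block;
- otherwise, the zone to its right.

Let i, j, k be the chosen zones, let ν be as in (5), and put E = w − ν.

All windows met by switching at i, j, k are active, with one exception. If θ lies after the opening guards and before the closing guards, then up to 16λ payload windows may be inactive. In that case, the 64λ opening guards of the block are active although they are not met.

Let h be the number of regions with this exception, and let y ≤ 16λh be the number of inactive windows that are met. Counting one edit per active window gives

E ≥ 64λh − y ≥ 48λh ≥ 3y.

The total drift of the alignment is zero. Add up (4) over the ν−y active windows that are met, and allow a drift of 1 for every other edit. The omitted windows have non-negative gain, so

0 ≤ 16λd + 3(E+y) ≤ 16λd + 4E.

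Hence E ≥ max(0, −4λd). Moreover,

a(i) + b(j) − c(k) ≥ c(i+j) − c(k) ≥ min(0, 2d).

Substituting both bounds into w = ν + E gives w ≥ U + λ|d|. Thus u ≥ U, and w = U forces d = 0, a(i)+b(j) = c(k), and E = 0.

It remains to show that an assignment with w = U cannot use the marker of a zone other than k. As E = 0, we have h = 0. So there is one edit in each window that is met, and no edit elsewhere. In particular, an assigned marker is matched, and the guards that are not met are inactive.

Therefore the block to the left of zone k, if there is one, has a matched early letter in its closing guards. The block to its right, if there is one, has a matched late letter in its opening guards. The marker arc leaves C, so it comes after the former letter and before the latter. It thus lies in zone k. ∎

**Theorem 2** *Let Γ be a fixed hard graph. If domain consistency for SoftRegular(X, M_Γ, z) can be achieved in P(n) time, then monotone convolution takes O(P(n) log n) time. Conversely, if monotone convolution takes T(n) time, then the constraint can be propagated in O(T(n) log n) time, for M_Γ and for every other fixed automaton.*

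*Proof:* Propagate the constructed instance with dom(z) = {0, …, U}. By Lemma 8, the surviving markers answer the tightness problem, and failure means that no entry is tight. Lemma 7 gives the first claim.

For the converse, use the plain scheme on every chain. By Lemma 2, on each residue class modulo ρ and from index K onwards, a profile is either infinite throughout or has consecutive differences of absolute value at most K. Handle the indices below K by enumeration, and apply Lemma 1(3) to each pair of classes. Each level of the tree takes O(T(n)) time. ∎

## 6 Conclusion

For a fixed automaton with an easy graph, the exact cost of the SoftRegular constraint and its full filtering are only a polylogarithmic factor more expensive than the linear-time underestimate. For each hard graph, the worst labelling has the complexity of monotone convolution, up to a logarithmic factor. Hence a near-linear propagator for M_Γ with one hard Γ would give one for every fixed automaton.

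The results have three limitations. First, the classification concerns graphs: a particular labelling of a hard graph, such as one over a single letter, may be easy. Second, the reduction of Section 5 uses the filtering of domains, so it does not settle the complexity of computing u alone on hard graphs. Third, the polynomial in |M| has a high degree and we have not implemented the propagator. For short sequences or small costs, the propagators of He et al. (2013) remain the natural choice.

## Appendix A: Proof of Lemma 1

Write h = f⊕g.

**Part 1.** Shift the finite values of each array into [0, Δ]. Multiply Σ X^i Y^{f(i)} by Σ X^j Y^{g(j)} using the fast Fourier transform, and read off h. An index i is to be listed if and only if X^i Y^{f(i)} occurs in

(Σ_{k∈Z} X^k Y^{h(k)}) · (Σ X^{−j} Y^{−g(j)}).

The indices of g are found in the same way.

**Part 2.** Take ψ to be the lower convex hull of g. Enlarge L to a power of two that covers all output indices. Let B ≥ 1 bound the absolute values of the finite entries. Set the infinite or missing entries of f on [0, L) to 5B. Extend g and ψ to all integers, with slope −5B on the left and 5B on the right. Convexity is preserved. Genuine sums are at most 2B and all other sums are at least 3B, so they can be told apart.

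We work with pairs (i, k), where k = i+j. For 0 ≤ k ≤ L, let opt(k) be the least i minimising f(i) + ψ(k−i). By convexity opt is non-decreasing, so divide and conquer finds it in O(L log L) time. Let S(i, k) ≥ 0 be the excess of f(i) + ψ(k−i) over this minimum. Tight pairs have S ≤ Δ.

Define the *weight* of a rectangle [i₁, i₂] × [k₁, k₂] as

ψ(k₂−i₁) + ψ(k₁−i₂) − ψ(k₁−i₁) − ψ(k₂−i₂).

It is a sum of non-negative second differences of ψ, one per unit cell, so it is monotone under inclusion. It also equals S(i₁,k₂) + S(i₂,k₁) − S(i₁,k₁) − S(i₂,k₂) whenever these terms are defined.

*Covering the tight pairs.* The square (α, β) of side s is [αs, (α+1)s) × [βs, (β+1)s). Call it *flat* if s = 1 or its closure has weight at most Δ. Call it *right* if opt((β+1)s) ≤ αs, and *left* if opt(βs) ≥ (α+1)s.

On an antidiagonal α+β = const, at most one square is neither right nor left. For if (α, β) and (α′, β′) were two such squares with α > α′, then

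αs < opt((β+1)s) ≤ opt(β′s) < (α′+1)s ≤ αs.

Start with the square of side L and proceed level by level. Set the flat squares aside. Among the other squares on each antidiagonal, keep the right one with least α, the left one with greatest α, and the one that is neither. Split each kept square into four.

No tight pair is lost. Let (i, k) lie in a discarded right square, and let (α′, β′) be the kept right square. Put k₂ = (β′+1)s. The rectangle [opt(k₂), i] × [k, k₂] contains the closure of the kept square, so its weight exceeds Δ. Its weight is also at most S(i, k), hence (i, k) is not tight. For a discarded left square, use the rectangle [i, opt(β′s)] × [β′s, k] in the same way.

Each level has O(L/s) squares, so the sides of the flat squares add up to O(L log L).

*Processing a flat square.* Squares of side 1 are handled directly. Otherwise let ℓ be the chord of ψ over [(β−α−1)s, (β−α+1)s], extended to a line, and let κ be its slope. On this interval, ℓ−ψ is concave, non-negative, and at most Δ/2 at the midpoint. Hence it is at most Δ, and |g−ℓ| ≤ Δ there.

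Put A(i) = f(i) − κi, and let A₀ be its minimum over the square. Within the square, f(i) + g(k−i) is within Δ of A(i) + ℓ(k). So only indices with A(i) ≤ A₀ + 2Δ can occur in tight pairs, and we drop the others. For each k, all remaining sums lie in A₀ + ℓ(k) + [−Δ, 3Δ]. They are therefore determined by their residues modulo 4Δ+1.

Use the products of part 1, with the exponents of Y taken modulo 4Δ+1. In the listing part, include only those k ∈ Z that belong to the square and have h(k) in the above range. A square takes O(sΔ log(sΔ)) time, which gives the bound.

**Part 3.** Add the same linear function to both arrays and shift them, so that they are non-decreasing with entries in [0, O(L)]. Pad them with a value exceeding all genuine sums. This is a monotone convolution of size O(L).

The array h also has bounded differences. So does the array h′ with h′(k) = −h(k) for k ∈ Z and h′(k) = 1 − h(k) otherwise. An index i is to be listed if and only if min_j (g(j) + h′(i+j)) = −f(i). This is one more such convolution, with g reversed. The indices of g are found in the same way. ∎
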